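\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Reg}{\textsc{Regret}}
\newcommand{\alg}{\textsc{duo-rlsvi}}
\newcommand{\nS}[1]{\|#1\|_{\Sigma_{tk}^{-1}}}
\newcommand{\nL}[1]{\|#1\|_{\Lambda_{tk}^{-1}}}

\title{Minimax Regret with a Short Burn-In for\\ Randomized Least-Squares Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exploration by randomized value functions in finite-horizon Markov decision processes with approximately low-rank dynamics. Let $d$ be the feature dimension, $H$ the horizon, $T$ the number of steps and $\epsilon$ the misspecification. We give a variant of randomized least-squares value iteration (RLSVI) with frequentist regret $\widetilde O(dH\sqrt T+d^{7/2}H^{7/2}+\epsilon\sqrt dHT)$ on arbitrary action sets. With polynomially many actions the second term falls to $d^2H^{7/2}$. As far as we know, this is the first minimax optimal rate for randomized exploration in this model. It also improves on optimistic algorithms, whose best second term is $d^5H^4$. For algorithms that access $A$ actions only by maximizing linear functions, we prove upper and lower bounds showing that the regret scales as $d\sqrt{\min\{d,\log A\}\,T}$ for fixed $H$, up to logarithmic factors.
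\end{abstract}

\section{Introduction}

RLSVI \citep{osband16} explores by fitting value functions with least squares, adding noise to the fit, and acting greedily. In tabular Markov decision processes (MDPs), \citet{russo19} proved its first worst-case regret bound and \citet{xiong22} found a variant with the optimal rate. \citet{zanette20a} gave the first such bound with function approximation. In approximately low-rank MDPs, their algorithm \textsc{opt-rlsvi} has regret
\begin{equation}\label{eq:old}
\widetilde O\big(d^2H^2\sqrt T+d^4H^5+\epsilon dH(1+\epsilon dH^2)T\big).
\end{equation}
The leading term exceeds that of the optimistic method of \citet{jin20} by $\sqrt{dH}$, and they asked whether sampling must lose such a factor.

Both sides of this comparison have since improved. Among randomized methods, \citet{ishfaq21,ishfaq24a} obtained $\widetilde O(d^{3/2}H^{3/2}\sqrt T)$. Sampling from a posterior tilted towards high values gives $\widetilde O(dH^{3/2}\sqrt T)$, provided that this posterior can be sampled accurately \citep{dann21,ishfaq24b}. Optimistic methods now match the lower bound $\Omega(dH\sqrt T)$ of \citet{zhou21}, but only after a long burn-in \citep{agarwal23,he23}. The additive term is $d^7H^8$ in \citet{he23}, and the smallest one we know of is $d^5H^4$ \citep{zhao26}.

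We show that a randomized algorithm attains the minimax rate with a smaller additive term. When the number of actions is moderate, randomization is itself a source of the gain. An elliptical bonus has $d^2$ parameters, and uniform concentration pays for all of them. The maximum of a logarithmic number of linear perturbations has only $\widetilde O(d)$ parameters. So small an ensemble need not be optimistic in every state, but in a low-rank MDP no policy is likely to reach the states where it fails.

We also identify a sense in which an extra $\sqrt d$ is unavoidable. An attraction of RLSVI is that it only maximizes linear functions over the actions. Every algorithm restricted to polynomially many such maximizations suffers regret of order $d^{3/2}\sqrt T$ against adaptively chosen initial states, up to a logarithmic factor and for fixed $H$. Our algorithm escapes this bound by capping its perturbations.

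\section{Preliminaries}

An MDP has a measurable state space $\mathcal S$, horizon $H$, rewards $r_t(s,a)\in[0,1]$ and transition kernels $P_t(\cdot\mid s,a)$ for $t\in[H]$. Each state offers at most $A\le\infty$ actions. We write $P_tf(s,a)$ for the mean of $f$ under $P_t(\cdot\mid s,a)$. The value of a policy $\pi$ is $V^\pi_t$, and $\pi^\star$ is an optimal policy, so that $V^\star_t=\max_a(r_t+P_tV^\star_{t+1})$ and $V_{H+1}^\star=0$. When $A=\infty$ we make the usual assumption that maxima over actions are attained by measurable selectors.

\paragraph{The learning problem.} There are $K$ episodes and $T=HK$ steps. The initial state $s_{1k}$ may depend on the MDP and on everything that happened before episode $k$. Once it is fixed, the agent draws fresh randomness and chooses a policy $\pi_k$, which produces $(s_{tk},a_{tk},r_{tk})_{t\le H}$. The regret is $\Reg(K)=\sum_{k\le K}(V^\star_1-V_1^{\pi_k})(s_{1k})$.

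\paragraph{Low-rank MDPs.} We work under the assumption of \citet{zanette20a}.

\begin{assumption}\label{as:main}
For given features $\phi_t(s,a)\in\R^d$, there are unknown $\theta^r_t\in\R^d$ and $\psi_t:\mathcal S\to\R^d$ such that, for all $t,s,a$,
\[
|r_t(s,a)-\phi_t(s,a)^\top\theta_t^r|\le\epsilon,\qquad
\|P_t(\cdot\mid s,a)-\phi_t(s,a)^\top\psi_t(\cdot)\|_1\le\epsilon,
\]
and $\|\phi_t(s,a)\|\le L_\phi$, $\|\theta^r_t\|\le L_r$, $\int\|\psi_t\|\le L_\psi$.
\end{assumption}

As in that paper, the agent knows $K$, $\epsilon$ and the norm bounds. We rescale so that $\|\phi_t\|\le1$. The other two norms are then at most $B=\max\{1,L_\phi L_r,L_\phi L_\psi\}$.

\section{Algorithm}

Our algorithm, \alg{} (Alg.~\ref{alg:duo}), runs two randomized value iterations with different noise scales. It has a \emph{linear} and a \emph{capped} variant, which we treat together by setting
\[
(\kappa,\omega)=\big(\min\{d,\log(eA)\},\,1\big)\quad\text{(linear)},\qquad
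(\kappa,\omega)=(1,\,d)\quad\text{(capped)}.
\]
Up to logarithms, $\sqrt\kappa$ is the factor by which a perturbation can overshoot, and $\omega d$ is the number of parameters of a value function. For a confidence level $\delta$ and a large absolute constant $c_0$, let
\begin{gather*}
L=c_0\log(2dHKB/\delta),\quad M=\lceil6L\rceil,\quad \lambda=(HB)^{-2},\quad
\beta=35L\sqrt d,\quad \Gamma=2\sqrt{\kappa+L},\\
\bar\epsilon=\epsilon+\frac1{H^2K},\quad v_-=H+\frac{\bar\epsilon^2H^2K}{d},\quad
v_+=\max\{v_-,\omega H^2\},\quad \alpha=\frac{\sqrt{v_-/\omega}}{H}.
\end{gather*}

\textbf{A small Gaussian ensemble.} We take the largest of several perturbations, as \citet{ishfaq21} do. Their ensemble has size of order $d$, while ours is logarithmic. Logarithmic ensembles were used by \citet{cassel24} to handle aggregate reward feedback.

\begin{definition}[Perturbation]
For a positive definite matrix $D$, draw $\xi^1,\dots,\xi^M\sim\mathcal N(0,D^{-1})$ independently. A \emph{$D$-perturbation} is the random function
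\[
p(\phi)=\max_{j}\phi^\top\xi^j\quad\text{(linear)},\qquad
p(\phi)=\min\Big\{\max_j\phi^\top\xi^j,\ \Gamma\|\phi\|_{D^{-1}}\Big\}\quad\text{(capped)}.
\]
\end{definition}

At any fixed $\phi$ the cap is inactive with high probability. It matters because, in a very large action set, some action may be aligned with the noise.

\textbf{Two value iterations.} Write $\phi_{ti}=\phi_t(s_{ti},a_{ti})$. Each sample receives a variance proxy $v_{ti}\in[v_-,v_+]$, defined below. The \emph{fine} and \emph{coarse} design matrices are
\[
\Sigma_{tk}=\lambda I+\sum_{i<k}\frac{\phi_{ti}\phi_{ti}^\top}{v_{ti}}
\ \succeq\ 
\Lambda_{tk}=\lambda I+\sum_{i<k}\frac{\phi_{ti}\phi_{ti}^\top}{v_+}.
\]
Draw a $\Sigma_{tk}$-perturbation $p_{tk}$ and a $\Lambda_{tk}$-perturbation $p'_{tk}$. Starting from $V_{H+1,k}=U_{H+1,k}=0$, and writing $\phi=\phi_t(s,a)$, set
\begin{equation}\label{eq:vi}
\begin{aligned}
Q_{tk}(s,a)&=\phi^\top\Sigma_{tk}^{-1}\sum_{i<k}\phi_{ti}\frac{r_{ti}+V_{t+1,k}(s_{t+1,i})}{v_{ti}}+\beta\,p_{tk}(\phi),\\
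Q'_{tk}(s,a)&=\phi^\top\Lambda_{tk}^{-1}\sum_{i<k}\phi_{ti}\frac{r_{ti}+U_{t+1,k}(s_{t+1,i})}{v_+}+5\Gamma\beta\,p'_{tk}(\phi),\\
V_{tk}(s)&=\clip_{[0,H]}\max_aQ_{tk}(s,a),\qquad
U_{tk}(s)=\clip_{[0,2H]}\max_aQ'_{tk}(s,a).
\end{aligned}
\end{equation}

\textbf{A toll on the coarse value.} The difference $U_{tk}-V_{tk}$ will bound the error of all later fine estimates. To make it shrink, the agent must sometimes follow $U$, which explores more than the minimax rate allows. We therefore charge $U$ a toll $\tau_t=\alpha(3H+1-t)$ and define, for $t\le H+1$,
\[
W_{tk}=\max\{V_{tk},\,U_{tk}-\tau_t\},\qquad G_{tk}=W_{tk}-V_{tk}\in[0,2H].
\]
The policy $\pi_{tk}$ is greedy for $Q_{tk}$ in states with $G_{tk}(s)=0$, and greedy for $Q'_{tk}$ elsewhere.

\textbf{Defining the weights.} For a function $f$, estimate $P_tf(s_{tk},a_{tk})$ by
\[
\widehat P_{tk}f=\clip_{[0,2H]}\Big(\phi_{tk}^\top\Lambda_{tk}^{-1}\sum_{i<k}\phi_{ti}f(s_{t+1,i})/v_+\Big).
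\]
With $y_{tk}=\omega H\beta\nL{\phi_{tk}}$, set
\begin{equation}\label{eq:weights}
\begin{aligned}
\widehat Y_{tk}&=\Big(H\widehat P_{tk}(V_{t+1,k}^2/H)-(\widehat P_{tk}V_{t+1,k})^2+4\omega H\widehat P_{tk}G_{t+1,k}\Big)_+,\\
v_{tk}&=\min\big\{v_+,\ 2\widehat Y_{tk}+17y_{tk}+68v_-\big\}.
\end{aligned}
\end{equation}
Weighting by estimated variances follows \citet{zhou21}, and including an uncertainty term such as $y_{tk}$ follows \citet{zhou22}.

\begin{algorithm}[htb]
\caption{\alg}\label{alg:duo}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Observe $s_{1k}$
\STATE For $t=H,\dots,1$, draw $p_{tk},p'_{tk}$ and fit the functions in Eqn.~\eqref{eq:vi}
\FOR{$t=1,\dots,H$}
\STATE Let $a_{tk}$ maximize $Q_{tk}(s_{tk},\cdot)$ if $G_{tk}(s_{tk})=0$, and $Q'_{tk}(s_{tk},\cdot)$ otherwise
\STATE Compute $v_{tk}$ by Eqn.~\eqref{eq:weights}, play $a_{tk}$, and observe $r_{tk}$ and $s_{t+1,k}$
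\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}

In our upper bounds, $\widetilde O$ hides only absolute constants and powers of $L$.

\begin{theorem}\label{thm:upper}
Let Asm.~\ref{as:main} hold and fix $K$ and $\delta\in(0,1)$. With probability at least $1-\delta$, \alg{} satisfies
\begin{equation}\label{eq:main}
\Reg(K)=\widetilde O\Big(\sqrt\kappa\,dH\sqrt T+\kappa^2\omega^{3/2}d^2H^{7/2}+\epsilon\sqrt{\kappa d}\,HT\Big).
\end{equation}
In particular, the capped variant has regret $\widetilde O(dH\sqrt T+d^{7/2}H^{7/2}+\epsilon\sqrt dHT)$ on every action set. If $A$ is polynomial in $d,H,K$, the linear variant has regret $\widetilde O(dH\sqrt T+d^{2}H^{7/2}+\epsilon\sqrt dHT)$.
\end{theorem}

Both variants run in time polynomial in $d,H,K,A,L$. The linear variant does not need to enumerate the actions, since it belongs to the following class with $q=\widetilde O(HK^2)$ (App.~\ref{app:cost}).

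\begin{definition}[Linear-oracle algorithm]\label{def:oracle}
A \emph{$q$-query algorithm} observes rewards and knows visited states only by their indices $(t,k)$. It makes at most $q$ queries in total. A query names a visited state $s_{tk}$ and a vector $\theta$, and returns a maximizer of $\phi_t(s_{tk},a)^\top\theta$ together with its feature vector. An initial state can be queried only until the agent acts in it, while other states can be queried at any later time. Every action played must have been returned by a query at the current state.
\end{definition}

The original RLSVI and the algorithms of \citet{ishfaq21,ishfaq24a} can also be run in this way, because value iteration never evaluates past initial states. Methods that compute $\|\phi\|_{\Sigma^{-1}}$ for every action, such as \textsc{opt-rlsvi} and our capped variant, fall outside the class.

\begin{theorem}\label{thm:lower}
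There are absolute constants $c,C>0$ with the following property. Let $H\ge2$ and $d\ge C\log(2d)\log(2q)$, let $m\in[d-1]$, and let $K\ge64d^2m$. For every $q$-query algorithm there are an MDP with at most $(5d)^m$ actions and a rule for choosing initial states such that
\[
\E\,\Reg(K)\ge c\,dH\sqrt{mK/\log(2q)}.
\]
The MDP satisfies Asm.~\ref{as:main} with $\epsilon=0$, $L_\phi\le\sqrt d$ and $L_r,L_\psi\le2$.
\end{theorem}

For $A\ge5d$, take $m=\min\{d-1,\lfloor\log A/\log(5d)\rfloor\}$. The lower bound then matches the leading term of the linear variant up to logarithms and a factor $\sqrt H$.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Exploration & Regret for $\epsilon=0$, up to logarithms\\
\midrule
\citet{zanette20a} & randomized & $d^2H^2\sqrt T+d^4H^5$\\
\citet{ishfaq21,ishfaq24a} & randomized & $d^{3/2}H^{3/2}\sqrt T$\\
\citet{ishfaq24b}, exact sampling & randomized & $dH^{3/2}\sqrt T$\\
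\citet{he23} & optimistic & $dH\sqrt T+d^7H^8$\\
\citet{zhao26} & optimistic & $dH\sqrt T+d^5H^4$\\
\midrule
Capped variant, any $A$ & randomized & $dH\sqrt T+d^{7/2}H^{7/2}$\\
Linear variant, polynomial $A$ & randomized & $dH\sqrt T+d^{2}H^{7/2}$\\
Linear variant, any $A$ & randomized & $d^{3/2}H\sqrt T+d^{4}H^{7/2}$\\
\bottomrule
\end{tabular}
\caption{Worst-case regret in low-rank MDPs.}
\end{table}

\textbf{Comparison with \citet{zanette20a}.} For either variant, no term of Eqn.~\eqref{eq:main} exceeds its counterpart in Eqn.~\eqref{eq:old}. The capped variant saves $dH$ in the leading term and at least $\sqrt d$ in the misspecification term, and the norm bounds enter only through logarithms. The remaining factor $\sqrt d$ on $\epsilon$ cannot be removed in general \citep{zanette20b}. These gains require a different algorithm: we draw $2M$ Gaussian vectors per timestep where they draw one.

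\textbf{Comparison with \citet{he23} and \citet{zhao26}.} Like these works, we split the regression target into $V^\star$ and a remainder, an idea of \citet{azar17} brought to linear MDPs by \citet{hu22}. They control future remainders by taking a running minimum of past estimates, which enlarges the function class. We keep no past estimates. The leading term of \citet{zhao26} dominates once $K\gtrsim d^8H^5$. Ours does so once $K\gtrsim d^5H^4$, or $K\gtrsim d^2H^4$ for polynomial $A$. Their bound also adapts to small variances and their running time is linear in $K$. We claim neither property.

\textbf{Comparison with \citet{agarwal23}.} We owe to that paper the idea of bounding future estimates by a more optimistic value function and occasionally acting on it. A related envelope with triggered exploration has been used in linear Markov games \citep{games26}. The new elements here are a convexity argument that removes the need for a pessimistic estimate, a toll that keeps the policy Markov, and the use of a small ensemble to reduce the covering number.

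\textbf{Comparison with linear bandits.} Thompson sampling has regret $\widetilde O(d^{3/2}\sqrt K)$ \citep{agrawal13,abeille17}, and \citet{hamidi20} showed that its inflated variance cannot simply be removed. Thm.~\ref{thm:lower} concerns a whole class of algorithms. Its adaptive initial states are essential, since \citet{gopalan26} obtains $O(d\sqrt K)$ with a linear oracle on a fixed action set. The oracle restriction is also essential, since \citet{jin26} obtains $\widetilde O(d^{3/4}\sqrt K)$ for adaptive action sets of polynomial size that the agent sees in full. Accordingly, our minimax claim refers to the class with no restriction on $A$.

\section{Proof Outline}

This section is informal and takes $\epsilon=0$. Full proofs are in the appendix.

\subsection{Optimism Outside a Negligible Set}
In a fixed state, the ensemble fails to exceed one standard deviation along the optimal action with probability $e^{-\Omega(M)}$. Every transition distribution is dominated by the single finite measure with density $\|\psi_t\|$. By Markov's inequality, the states where the ensemble fails have tiny mass under this measure, and hence under every transition. No union bound over states or directions is needed, so $M$ can be logarithmic.

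\subsection{Bounding Future Errors}
The weight $v_{ti}$ is fixed in episode $i$, yet it must dominate the variance of $V_{t+1,k}-V^\star_{t+1}$ for all $k>i$. Let $F_k(x)$ be the optimal value of the true MDP after adding $x$ times a suitable confidence width to the reward. It is convex in $x$ and decreases with $k$, and $F_k(0)=V^\star$. Our noise scales ensure $V_k\le F_k(1)$ and $U_k\ge F_k(2)$. Hence, for $k\ge i$,
\[
V_k-V^\star\le F_i(1)-F_i(0)\le F_i(2)-F_i(1)\le U_i-V_i ,
\]
and the right side is known in episode $i$.

\subsection{High Probability Regret Bound}
We unroll $W_{tk}$ along the trajectory. Fine steps cost their confidence width, and the law of total variance bounds the sum of these widths by $\widetilde O(\sqrt\kappa dH\sqrt T)$ plus lower order terms. The toll falls by $\alpha$ per step, so a coarse step of width $b$ costs only $(b-\alpha)_+\le b^2/(4\alpha)$. Squared widths have a sum that is logarithmic in $K$, which gives the second term of Eqn.~\eqref{eq:main}.

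\subsection{Lower Bound}
In each episode the adversary adds one action that points along the agent's current estimation error. A query has a correlation of only about $d^{-1/2}$ with this error. The added action can therefore be long, and valuable, without ever being returned by the oracle.

\section{Concluding Remarks}

Randomized value functions attain the minimax regret in low-rank MDPs, and with a shorter burn-in than is known for deterministic optimism. Against adaptive initial states, the extra $\sqrt d$ is the cost of reaching a large action set through linear maximization alone. We leave open the optimal burn-in, the factor $\sqrt H$ between our two theorems, and the best rate possible with a single perturbation per timestep.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi11} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
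\bibitem[Abeille and Lazaric(2017)]{abeille17} M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.
\bibitem[Agarwal et~al.(2023)]{agarwal23} A.~Agarwal, Y.~Jin, and T.~Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
\bibitem[Agrawal and Goyal(2013)]{agrawal13} S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
\bibitem[arXiv:2612.45316(2026)]{games26} Nearly minimax optimal reinforcement learning for two-player zero-sum linear Markov games. arXiv:2612.45316.
\bibitem[Azar et~al.(2017)]{azar17} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
\bibitem[Brascamp and Lieb(1976)]{bl76} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal., 22, 1976.
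\bibitem[Cassel et~al.(2024)]{cassel24} A.~Cassel, H.~Luo, A.~Rosenberg, and D.~Sotnikov. Near-optimal regret in linear MDPs with aggregate bandit feedback. ICML, 2024.
\bibitem[Dann et~al.(2021)]{dann21} C.~Dann, M.~Mohri, T.~Zhang, and J.~Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. NeurIPS, 2021.
\bibitem[Gopalan(2026)]{gopalan26} A.~Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
\bibitem[Hamidi and Bayati(2020)]{hamidi20} N.~Hamidi and M.~Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
\bibitem[He et~al.(2023)]{he23} J.~He, H.~Zhao, D.~Zhou, and Q.~Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
\bibitem[Hu et~al.(2022)]{hu22} P.~Hu, Y.~Chen, and L.~Huang. Nearly minimax optimal reinforcement learning with linear function approximation. ICML, 2022.
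\bibitem[Ishfaq et~al.(2021)]{ishfaq21} H.~Ishfaq et al. Randomized exploration in reinforcement learning with general value function approximation. ICML, 2021.
\bibitem[Ishfaq et~al.(2024a)]{ishfaq24a} H.~Ishfaq et al. Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. ICLR, 2024.
\bibitem[Ishfaq et~al.(2024b)]{ishfaq24b} H.~Ishfaq et al. More efficient randomized exploration for reinforcement learning via approximate sampling. RLC, 2024.
\bibitem[Jin et~al.(2020)]{jin20} C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
\bibitem[Jin(2026)]{jin26} T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
\bibitem[Osband et~al.(2016)]{osband16} I.~Osband, B.~Van Roy, and Z.~Wen. Generalization and exploration via randomized value functions. ICML, 2016.
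\bibitem[Russo(2019)]{russo19} D.~Russo. Worst-case regret bounds for exploration via randomized value functions. NeurIPS, 2019.
\bibitem[Xiong et~al.(2022)]{xiong22} Z.~Xiong, R.~Shen, Q.~Cui, M.~Fazel, and S.~S. Du. Near-optimal randomized exploration for tabular Markov decision processes. NeurIPS, 2022.
\bibitem[Zanette et~al.(2020a)]{zanette20a} A.~Zanette, D.~Brandfonbrener, E.~Brunskill, M.~Pirotta, and A.~Lazaric. Frequentist regret bounds for randomized least-squares value iteration. AISTATS, 2020.
\bibitem[Zanette et~al.(2020b)]{zanette20b} A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.
\bibitem[Zhao et~al.(2026)]{zhao26} Q.~Zhao, Q.~Di, J.~He, H.~Zhao, K.~Ji, and Q.~Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.
\bibitem[Zhou and Gu(2022)]{zhou22} D.~Zhou and Q.~Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS, 2022.
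\bibitem[Zhou et~al.(2021)]{zhou21} D.~Zhou, Q.~Gu, and C.~Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.
\end{thebibliography}

\appendix

\section{Notation and Conventions}

We write $P_{tk}f$ and $\Var_{tk}f$ for the mean and variance of $f$ under $P_t(\cdot\mid s_{tk},a_{tk})$. The expectation $\E_k$ is over the trajectory of episode $k$, given the past, $s_{1k}$ and the perturbations of that episode. The symbol $\lesssim$ hides absolute constants and powers of $L$. We set
\[
\beta_0=L\sqrt d=\beta/35,\qquad \zeta=5H\bar\epsilon .
\]

If $K<225\,\omega^{3/2}d^2H^{5/2}$, then Thm.~\ref{thm:upper} follows from $\Reg(K)\le HK$. We therefore assume the opposite inequality in its proof. Since $\omega\le d$, this gives $K\ge225\,\omega dH^2$ and $K\ge225\,\omega^2dH$. By definition $\alpha^2\ge\bar\epsilon^2K/(\omega d)$ and $v_-\ge2\bar\epsilon H^{3/2}\sqrt{K/d}$. Hence
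\begin{equation}\label{eq:small}
3\zeta\le\alpha,\qquad 30\,\omega H^2\bar\epsilon\le v_- .
\end{equation}

\section{Decomposition of the Regression Error}

Fix $t$. For weights $w_i\ge v_-$, let $D_k=\lambda I+\sum_{i<k}\phi_{ti}\phi_{ti}^\top/w_i$ and measure the environment noise by
\[
\eta_k(f)=\Big\|\sum_{i<k}\phi_{ti}\,\frac{f(s_{t+1,i})-P_{ti}f}{w_i}\Big\|_{D_k^{-1}} .
\]
We denote this seminorm by $\eta^\Sigma_{tk}$ when $w_i=v_{ti}$ and by $\eta_{tk}^\Lambda$ when $w_i=v_+$.

\begin{lemma}[Decomposition]\label{lem:decomp}
Let $f:\mathcal S\to[0,2H]$, $u\in\{0,1\}$ and $\widehat\theta=D_k^{-1}\sum_{i<k}\phi_{ti}(ur_{ti}+f(s_{t+1,i}))/w_i$. For every $(s,a)$, with $\phi=\phi_t(s,a)$,
\[
|\phi^\top\widehat\theta-(ur_t+P_tf)(s,a)|\le(\eta_k(f)+\beta_0)\|\phi\|_{D_k^{-1}}+3H\epsilon .
\]
\end{lemma}
\begin{proof}
Let $\theta=u\theta_t^r+\int f\psi_t$. By Asm.~\ref{as:main}, $\|\theta\|\le3HB$, and the function $e=ur_t+P_tf-\phi_t^\top\theta$ satisfies $|e|\le3H\epsilon$. We have
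\[
D_k(\widehat\theta-\theta)=\sum_{i<k}\phi_{ti}\frac{f(s_{t+1,i})-P_{ti}f}{w_i}+\sum_{i<k}\phi_{ti}\frac{e(s_{ti},a_{ti})}{w_i}-\lambda\theta .
\]
In the $D_k^{-1}$ norm, the second sum is at most $3H\epsilon\sqrt{K/v_-}\le3\sqrt d$ by Lem.~\ref{lem:proj}, and the last term is at most $\sqrt\lambda\|\theta\|\le3$. Thus $\|\widehat\theta-\theta\|_{D_k}\le\eta_k(f)+\beta_0$. Conclude with Cauchy--Schwarz and $|e(s,a)|\le3H\epsilon$.
\end{proof}

\section{Defining the Good Event}

\begin{definition}[Envelope]
Let $F_{H+1,k}=0$ and
\[
F_{tk}(s)=\min\Big\{H,\ \max_a\Big[(r_t+P_tF_{t+1,k})(s,a)+2\Gamma\beta\nL{\phi_t(s,a)}+\zeta\Big]\Big\}.
\]
Let $\pi^F_{tk}(s)$ attain the inner maximum.
\end{definition}

The envelope is determined before the perturbations of episode $k$ are drawn. Since $\Lambda_{tk}$ increases with $k$, backward induction gives $0\le F_{tk}\le F_{ti}$ for $i\le k$.

\begin{definition}[Exceptional states]
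For $t\le H$, let $\B_{tk}$ be the set of states $s$ at which one of the following fails. Let $\B_{H+1,k}=\emptyset$.
\begin{itemize}
\item[(i)] $p_{tk}(\phi)\ge\nS\phi$ for $\phi=\phi_t(s,\pi^\star_t(s))$.
\item[(ii)] $p'_{tk}(\phi)\ge\nL\phi$ for $\phi=\phi_t(s,\pi^F_{tk}(s))$.
\item[(iii)] $p_{tk}(\phi)\le\Gamma\nS\phi$ and $p'_{tk}(\phi)\le\Gamma\nL\phi$ for $\phi=\phi_t(s,a)$ and every action $a$.
\end{itemize}
\end{definition}

\begin{definition}[Admissibility]
Fix $t$, weights $(w_i)$ and $n\in\{1,\omega\}$. A function $f$ is \emph{$n$-admissible at $i$} if
\[
w_i\ge nH^2\qquad\text{or}\qquad w_i\ge n\max\big\{\Var_{ti}f,\ H\beta_0\|\phi_{ti}\|_{D_i^{-1}}\big\}.
\]
\end{definition}

\begin{definition}[Cost of a step]
With $\phi=\phi_t(s,\pi_{tk}(s))$, let
\[
c_{tk}(s)=\begin{cases}
\min\{2H,\ 2\Gamma\beta\nS\phi\}&\text{if }G_{tk}(s)=0,\\
\min\{2H,\ (6\Gamma^2\beta\nL\phi-\alpha)_+\}&\text{otherwise.}
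\end{cases}
\]
\end{definition}

\begin{definition}[Good event]
The good event is that the following hold for all $t\in[H]$ and $k\in[K]$.
\begin{itemize}
\item[(G1)] $s_{1k}\notin\B_{1k}$, and $P_t(\B_{t+1,k}\mid s,a)\le\bar\epsilon$ for all $(s,a)$.
\item[(G2)] $\eta^\Lambda_{tk}(f)\le17\beta_0$ for $f\in\{U_{t+1,k},\,V_{t+1,k},\,V_{t+1,k}^2/H,\,G_{t+1,k}\}$.
\item[(G3)] Let $(f,n)$ be $(V^\star_{t+1},1)$ or $(V_{t+1,k}-V_{t+1}^\star,\omega)$. If $f$ is $n$-admissible for the weights $(v_{ti})_i$ at every $i<k$, then $\eta_{tk}^\Sigma(f)\le17\beta_0$.
\item[(G4)] The conclusions of Lem.~\ref{lem:chernoff} hold for the sequences $\sum_tc_{tk}(s_{tk})$ and $\sum_tP_{tk}G_{t+1,k}$ with $b=2H^2$, and for $\sum_t\Var_{tk}V^\star_{t+1}$ with $b=H^3$.
\end{itemize}
\end{definition}

\section{Concentration}

\subsection{Bounding the Exceptional States}

\begin{lemma}[Exceptional states]\label{lem:exc}
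(G1) fails with probability at most $(H^3K^2B+K)(2M+2)e^{-L}$.
\end{lemma}
\begin{proof}
Condition on the past and on $s_{1k}$, and fix a state $s$. The features in (i) and (ii) are then fixed. The cap does not affect these two conditions because $\Gamma\ge1$. Each fails with probability at most $\Phi(1)^M\le e^{-L}$, where $\Phi$ is the standard normal distribution function.

Condition (iii) always holds in the capped variant. In the linear variant, consider one of the $2M$ vectors $\xi\sim\mathcal N(0,D^{-1})$. If $\kappa=\log(eA)$, a union bound over actions shows that $\xi$ violates (iii) with probability at most $Ae^{-\Gamma^2/2}\le e^{-L}$. If $\kappa=d$, a violation requires $\|\xi\|_D>\Gamma\ge\sqrt d+\sqrt{2L}$, which has probability at most $e^{-L}$ by Gaussian concentration. So $\Pr(s\in\B_{tk})\le(2M+2)e^{-L}$. This applies in particular to $s=s_{1k}$.

Let $\mu_t(E)=\int_E\|\psi_t\|$, a nonrandom measure of mass at most $B$. By Fubini's theorem and Markov's inequality,
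\[
\Pr\big(\mu_t(\B_{t+1,k})>1/(H^2K)\big)\le H^2KB(2M+2)e^{-L}.
\]
Asm.~\ref{as:main} gives $P_t(E\mid s,a)\le\mu_t(E)+\epsilon$ for all $E,s,a$. A union bound over $t$ and $k$ finishes the proof.
\end{proof}

\subsection{Bounding the Environment Noise}

\begin{lemma}[Uniform noise bound]\label{lem:noise}
Fix $t$, $n\in\{1,\omega\}$, and weights $w_i\ge v_-$ such that $w_i$ is determined before $s_{t+1,i}$ is drawn. Let $\mathcal F$ be a nonrandom class of functions with values in an interval of length $2H$. Suppose that it contains a $1/(dK)$-net in the supremum norm of size at most $e^{n\beta_0^2/2}$. With probability at least $1-e^{-L}$, we have $\eta_k(f)\le17\beta_0$ for all $k\le K$ and all $f\in\mathcal F$ that are $n$-admissible at every $i<k$.
\end{lemma}
\begin{proof}
Let $Z$ be a $1/(2\sqrt{1+K})$-net of the ball of radius $\lambda^{-1/2}$ in $\R^d$. We can take $\log|Z|\le d\log(1+4HB\sqrt{1+K})\le\beta_0^2/4$. Put $\gamma=n\beta_0/4$. For $z\in Z$ and $g$ in the net of $\mathcal F$, let $J_i$ be the indicator of the predictable event
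\[
\{w_i\ge nH^2\}\ \cup\ \{n\Var_{ti}g\le4w_i\text{ and }2H\gamma|z^\top\phi_{ti}|\le w_i\},
\]
and let $X_i=J_i\,z^\top\phi_{ti}\,(g(s_{t+1,i})-P_{ti}g)/w_i$. The conditional mean of $e^{\gamma X_i}$ is at most
\[
\exp\big(4\gamma^2(z^\top\phi_{ti})^2/(nw_i)\big).
\]
On the first part of the event this follows from Hoeffding's lemma. On the second it follows from $|\gamma X_i|\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$. By Ville's inequality, with probability at least $1-e^{-n\beta_0^2}$, for all $k$,
\begin{equation}\label{eq:ville}
\sum_{i<k}X_i\le\frac{4\gamma}n\|z\|_{D_k}^2+\frac{n\beta_0^2}\gamma=\beta_0\|z\|_{D_k}^2+4\beta_0 .
\end{equation}
This holds for all pairs $(z,g)$ except with probability $e^{-\beta_0^2/4}\le e^{-L}$.

Now take $k$ and $f$ as in the statement, and let $g$ be a net point within $1/(dK)$ of $f$. Let $S$ be the vector sum defining $\eta_k(g)$. There is $z^\circ$ with $\|z^\circ\|_{D_k}=1$ and $S^\top z^\circ=\eta_k(g)$. Since $\lambda I\preceq D_k\preceq(1+K)I$, some $z\in Z$ has $\|z-z^\circ\|_{D_k}\le1/2$. Then $\|z\|_{D_k}\le2$ and $z^\top S\ge\eta_k(g)/2$.

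We claim that $J_i=1$ for all $i<k$. This is clear if $w_i\ge nH^2$. Otherwise admissibility of $f$ gives
\[
\Var_{ti}g\le2\Var_{ti}f+2(dK)^{-2}\le4w_i/n,\qquad
2H\gamma|z^\top\phi_{ti}|\le nH\beta_0\|\phi_{ti}\|_{D_k^{-1}}\le w_i,
\]
where we used $n\le d$, $w_i\ge1$ and $D_k\succeq D_i$. So the left side of Eqn.~\eqref{eq:ville} equals $z^\top S$, and $\eta_k(g)\le16\beta_0$. Finally, Lem.~\ref{lem:proj} gives $\eta_k(f-g)\le2\le\beta_0$.
\end{proof}

\subsection{The Good Event Has High Probability}

\begin{lemma}[Good event probability]\label{lem:good}
If $c_0$ is large enough, the good event has probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Except with probability $2MHKe^{-L}$, every Gaussian vector drawn by the algorithm has Euclidean norm at most $\lambda^{-1/2}(\sqrt d+\sqrt{2L})$. The two regression vectors in Eqn.~\eqref{eq:vi} always have norm at most $3HK/\lambda$.

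The functions in (G2) are determined by these two regression vectors and $2M$ Gaussian vectors. In the capped variant they also depend on $\Sigma_{t+1,k}^{-1/2}$ and $\Lambda_{t+1,k}^{-1/2}$, whose entries are at most $\lambda^{-1/2}$ in absolute value. In both variants there are at most $(2M+4)\omega d$ real parameters. Maxima, minima and clipping are nonexpansive. So the map from parameters to functions is Lipschitz in the supremum norm, and both its constant and the parameter range are polynomial in $d,H,K,B,L$.

The functions in (G2) therefore lie in a nonrandom class $\mathcal F_t$ of $[0,2H]$-valued functions with a $1/(dK)$-net of log-size
\[
O\big(M\omega d\log(2dHKBL)\big)=O\big(\omega dL\,(L/c_0+\log L)\big).
\]
For large $c_0$ this is at most $\omega\beta_0^2/2$. Likewise, $V_{t+1,k}-V^\star_{t+1}$ lies in a nonrandom class $\mathcal F_t'$ of $[-H,H]$-valued functions with the same bound.

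For each $t$, apply Lem.~\ref{lem:noise} three times. With $\mathcal F_t$, $n=\omega$ and $w_i=v_+$, every function is admissible, which gives (G2). With $w_i=v_{ti}$, the choices $(\{V^\star_{t+1}\},1)$ and $(\mathcal F'_t,\omega)$ give (G3). Together with Lem.~\ref{lem:exc} and Lem.~\ref{lem:chernoff}, the total failure probability is $O(H^3K^2BMe^{-L})$, which is at most $\delta$ for large $c_0$.
\end{proof}

\section{Optimism}

In this section and the next we work on the good event. By (G2) and Lem.~\ref{lem:decomp}, for all $t,k,s,a$ and $\phi=\phi_t(s,a)$,
\begin{equation}\label{eq:coarse}
\big|Q'_{tk}(s,a)-5\Gamma\beta p'_{tk}(\phi)-(r_t+P_tU_{t+1,k})(s,a)\big|\le\beta\nL\phi+3H\epsilon .
\end{equation}
We call timestep $t$ \emph{accurate} if the fine regression obeys the corresponding bound for all $k,s,a$:
\begin{equation}\label{eq:fine}
\big|Q_{tk}(s,a)-\beta p_{tk}(\phi)-(r_t+P_tV_{t+1,k})(s,a)\big|\le\beta\nS\phi+3H\epsilon .
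\end{equation}
We first derive consequences of accuracy and then prove it by backward induction.

\begin{lemma}[Optimistic recursion]\label{lem:sandwich}
Let $t\le H+1$ and suppose that timesteps $t,\dots,H$ are accurate. Put $h=H+1-t$. For all $k$ and $s\notin\B_{tk}$,
\[
V_t^\star(s)-h\zeta\le V_{tk}(s)\le F_{tk}(s),\qquad U_{tk}(s)\ge2F_{tk}(s)-V^\star_t(s)-3h\zeta .
\]
\end{lemma}
\begin{proof}
All functions vanish at $t=H+1$. Assume the claims at $t+1$ and let $s\notin\B_{tk}$. On $\B_{t+1,k}$ each of the three inequalities can fail by at most $2H$. By (G1), they therefore hold after applying $P_t$, up to an error $2H\bar\epsilon$. We will use $3H\epsilon+2H\bar\epsilon\le\zeta$.

For $a=\pi_t^\star(s)$, Eqn.~\eqref{eq:fine} and (i) give
\[
Q_{tk}(s,a)\ge(r_t+P_tV_{t+1,k})(s,a)-3H\epsilon\ge V_t^\star(s)-h\zeta .
\]
For any $a$, Eqn.~\eqref{eq:fine}, (iii) and $\Lambda_{tk}\preceq\Sigma_{tk}$ give
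\[
Q_{tk}(s,a)\le(r_t+P_tF_{t+1,k})(s,a)+2\Gamma\beta\nL\phi+\zeta .
\]
Maximizing over $a$ and clipping to $[0,H]$ proves both bounds on $V_{tk}$.

For $a=\pi_{tk}^F(s)$, Eqn.~\eqref{eq:coarse} and (ii) give, with all terms evaluated at $(s,a)$,
\begin{align*}
Q'_{tk}&\ge r_t+P_tU_{t+1,k}+4\Gamma\beta\nL\phi-3H\epsilon\\
&\ge r_t+P_t(2F_{t+1,k}-V^\star_{t+1})+4\Gamma\beta\nL\phi-3(h-1)\zeta-\zeta\\
&=2\big[r_t+P_tF_{t+1,k}+2\Gamma\beta\nL\phi+\zeta\big]-\big[r_t+P_tV_{t+1}^\star\big]-3h\zeta .
\end{align*}
The first bracket is at least $F_{tk}(s)$ and the second is at most $V^\star_t(s)$. Since $2F_{tk}-V_t^\star\le2H$, the resulting bound survives clipping to $[0,2H]$.
\end{proof}

\begin{lemma}[Future errors]\label{lem:future}
Suppose that timesteps $t+1,\dots,H$ are accurate. For all $i\le k$,
\[
\omega P_{ti}\big[(V_{t+1,k}-V_{t+1}^\star)^2\big]\le4\omega HP_{ti}G_{t+1,i}+33v_- .
\]
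\end{lemma}
\begin{proof}
We omit the index $t+1$. Outside $\B_i\cup\B_k$, Lem.~\ref{lem:sandwich} and $F_k\le F_i$ give
\[
-H\zeta\le V_k-V^\star\le F_i-V^\star\le U_i-F_i+3H\zeta\le U_i-V_i+3H\zeta\le G_i+4\alpha H .
\]
The last step uses $\tau_{t+1}\le3\alpha H$ and Eqn.~\eqref{eq:small}. As $G_i\le2H$, at these states
\[
(V_k-V^\star)^2\le4HG_i+32\alpha^2H^2=4HG_i+32v_-/\omega .
\]
By (G1) and Eqn.~\eqref{eq:small}, the remaining states contribute at most $2\bar\epsilon H^2\le v_-/\omega$ to the mean.
\end{proof}

\begin{lemma}[Weights]\label{lem:weights}
Let $Y_{tk}=\Var_{tk}V_{t+1,k}+4\omega HP_{tk}G_{t+1,k}$. For all $t,k$,
\[
\min\{v_+,\ 2Y_{tk}+y_{tk}+66v_-\}\le v_{tk}\le2Y_{tk}+33y_{tk}+70v_- .
\]
\end{lemma}
\begin{proof}
By (G2) and Lem.~\ref{lem:decomp} with $u=0$, each of the three estimates $\widehat P_{tk}f$ in Eqn.~\eqref{eq:weights} has error at most $x=\beta\nL{\phi_{tk}}+3H\epsilon$. Since $Y_{tk}\ge0$,
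\[
|\widehat Y_{tk}-Y_{tk}|\le Hx+3Hx+4\omega Hx\le8y_{tk}+24\omega H^2\epsilon\le8y_{tk}+v_- ,
\]
by Eqn.~\eqref{eq:small}. Substitute this into the definition of $v_{tk}$.
\end{proof}

\begin{lemma}[Accuracy]\label{lem:accurate}
Every timestep is accurate.
\end{lemma}
\begin{proof}
Suppose that timesteps $t+1,\dots,H$ are accurate, which is vacuous for $t=H$. Fix $i<k$. We check that $V^\star_{t+1}$ is $1$-admissible at $i$ and that $V_{t+1,k}-V_{t+1}^\star$ is $\omega$-admissible at $i$. Both are immediate if $v_{ti}=v_+$. Otherwise Lem.~\ref{lem:weights} gives $v_{ti}\ge2Y_{ti}+y_{ti}+66v_-$, and $y_{ti}\ge\omega H\beta_0\|\phi_{ti}\|_{\Sigma_{ti}^{-1}}$. Lem.~\ref{lem:future}, applied to the pairs $(i,k)$ and $(i,i)$, gives
\begin{align*}
\omega\Var_{ti}(V_{t+1,k}-V^\star_{t+1})&\le Y_{ti}+33v_-\le v_{ti},\\
\Var_{ti}V_{t+1}^\star&\le2\Var_{ti}V_{t+1,i}+2P_{ti}\big[(V_{t+1,i}-V_{t+1}^\star)^2\big]\le2Y_{ti}+66v_-\le v_{ti}.
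\end{align*}
This proves admissibility. By (G3) and the triangle inequality, $\eta^\Sigma_{tk}(V_{t+1,k})\le34\beta_0$. Lem.~\ref{lem:decomp} now yields Eqn.~\eqref{eq:fine}.
\end{proof}

\section{Regret Bound}

By Lem.~\ref{lem:accurate}, the results of the previous section apply at every timestep. Define
\[
R_k=H\zeta+\E_k\sum_{t}c_{tk}(s_{tk}),\qquad R=\sum_kR_k,\qquad \mathcal V=\sum_{t,k}v_{tk}.
\]

\subsection{Bounding the Estimation Error}

\begin{lemma}[Estimation]\label{lem:est}
We have $\Reg(K)\le2R$, and $\E_kG_{tk}(s_{tk})\le3R_k$ for all $t,k$.
\end{lemma}
\begin{proof}
We first show that, for every state $s$ and $a=\pi_{tk}(s)$,
\begin{equation}\label{eq:step}
W_{tk}(s)\le(r_t+P_tW_{t+1,k})(s,a)+c_{tk}(s)+3H\epsilon+2H\,\mathbf 1\{s\in\B_{tk}\}.
\end{equation}
Since $0\le W\le2H$, we may assume that $s\notin\B_{tk}$ and $c_{tk}(s)<2H$. If $G_{tk}(s)=0$, then Eqn.~\eqref{eq:fine} and (iii) give
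\[
W_{tk}(s)=V_{tk}(s)\le(r_t+P_tV_{t+1,k})(s,a)+2\Gamma\beta\nS\phi+3H\epsilon .
\]
Otherwise Eqn.~\eqref{eq:coarse}, (iii) and $\tau_t=\tau_{t+1}+\alpha$ give
\[
W_{tk}(s)=U_{tk}(s)-\tau_t\le\big(r_t+P_t(U_{t+1,k}-\tau_{t+1})\big)(s,a)+6\Gamma^2\beta\nL\phi-\alpha+3H\epsilon .
\]
Clipping at zero does not affect either bound, because the upper bounds on $Q_{tk}$ and $Q_{tk}'$ are nonnegative. As $W_{t+1,k}$ dominates both $V_{t+1,k}$ and $U_{t+1,k}-\tau_{t+1}$, Eqn.~\eqref{eq:step} follows.

Subtract the Bellman equation of $\pi_k$ and unroll from timestep $t$. The last three terms of Eqn.~\eqref{eq:step} are nonnegative, so (G1) gives
\[
\E_k\big(W_{tk}-V_t^{\pi_k}\big)_+(s_{tk})\le R_k .
\]
Outside $\B_{tk}$ we have $W_{tk}\ge V_{tk}\ge V_t^\star-H\zeta\ge V_t^{\pi_k}-H\zeta$. Since $s_{1k}\notin\B_{1k}$, the regret of episode $k$ is at most $R_k+H\zeta\le2R_k$. The same inequalities and (G1) give $\E_kG_{tk}(s_{tk})\le R_k+H\zeta+2H\bar\epsilon\le3R_k$.
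\end{proof}

\subsection{Bounding the Weights and the Costs}

Call a pair $(t,k)$ \emph{large} if $\nS{\phi_{tk}}^2>v_{tk}$ or $\nL{\phi_{tk}}^2>v_+$, and \emph{small} otherwise. By Lem.~\ref{lem:pot}, there are at most $2dHL$ large pairs, and
\begin{equation}\label{eq:pot}
\sum_{\text{small}}\nS{\phi_{tk}}^2/v_{tk}\le dHL,\qquad \sum_{\text{small}}\nL{\phi_{tk}}^2\le dHL\,v_+ .
\end{equation}
There are two regimes. If $\alpha\ge1$, then $v_+=v_-$, and $G_{tk}\equiv0$ because $\tau_t\ge2H$. If $\alpha<1$, then $v_+=\omega H^2$.

\begin{lemma}[Sum of weights]\label{lem:sumv}
$\mathcal V\lesssim HKv_-+\omega H^2R+\omega^3d^2H^4$.
\end{lemma}
\begin{proof}
If $\alpha\ge1$ then $\mathcal V=HKv_-$, so assume $\alpha<1$. Large pairs contribute $\lesssim\omega dH^3$. For small pairs we use the upper bound in Lem.~\ref{lem:weights}. By $y\le H+y^2/H$ and Eqn.~\eqref{eq:pot},
\[
\sum_{\text{small}}y_{tk}\le H^2K+\omega^2H\beta^2\cdot dHL\,v_+\lesssim H^2K+\omega^3d^2H^4 .
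\]
Lem.~\ref{lem:future} with $i=k$ gives
\[
Y_{tk}\le2\Var_{tk}V_{t+1}^\star+12\omega HP_{tk}G_{t+1,k}+66v_- .
\]
By (G4) and Lem.~\ref{lem:est}, $\sum_{t,k}P_{tk}G_{t+1,k}\le6HR+2H^2L$. Rewards are nonnegative, so $0\le P_{tk}V^\star_{t+1}\le V_t^\star(s_{tk})\le H$. Shifting the index and using $V^\star_{H+1}=0$,
\begin{align*}
\E_k\sum_t\Var_{tk}V^\star_{t+1}
&\le\E_k\sum_t\big[V_t^\star(s_{tk})^2-(P_{tk}V_{t+1}^\star)^2\big]\\
&\le2H\,\E_k\sum_t\big[V_t^\star(s_{tk})-P_{tk}V^\star_{t+1}\big]=2HV_1^\star(s_{1k})\le2H^2 .
\end{align*}
By (G4), $\sum_{t,k}\Var_{tk}V^\star_{t+1}\le4H^2K+H^3L$. Add these bounds and use $v_-\ge H$.
\end{proof}

\begin{lemma}[Sum of costs]\label{lem:sumc}
$R\lesssim d\sqrt{\kappa H\mathcal V}+\kappa^2\omega^{3/2}d^2H^{7/2}+\bar\epsilon H^2K$.
\end{lemma}
\begin{proof}
By (G4), $R\le2\sum_{t,k}c_{tk}(s_{tk})+4H^2L+5\bar\epsilon H^2K$. Large pairs contribute at most $4dH^2L$ to the sum. By Cauchy--Schwarz and Eqn.~\eqref{eq:pot}, small pairs with $G_{tk}(s_{tk})=0$ contribute at most
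\[
2\Gamma\beta\sqrt{dHL\,\mathcal V}\lesssim d\sqrt{\kappa H\mathcal V}.
\]
Pairs with $G_{tk}(s_{tk})>0$ occur only if $\alpha<1$. We have $(x-\alpha)_+\le x^2/(4\alpha)$ and $\alpha\ge(\omega H)^{-1/2}$. So the small pairs of this kind contribute at most
\[
\frac{9\Gamma^4\beta^2}{\alpha}\cdot dHL\cdot\omega H^2\lesssim\kappa^2\omega^{3/2}d^2H^{7/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Substituting Lem.~\ref{lem:sumv} into Lem.~\ref{lem:sumc} gives
\[
R\lesssim\sqrt\kappa\,dH\sqrt{Kv_-}+\sqrt{\kappa\omega d^2H^3R}+\kappa^2\omega^{3/2}d^2H^{7/2}+\bar\epsilon H^2K .
\]
Since $R\le a+\sqrt{bR}$ implies $R\le2a+b$, the second term can be replaced by $\kappa\omega d^2H^3$, which the third term dominates. Moreover
\[
dH\sqrt{Kv_-}\le dH\sqrt T+\sqrt d\,\bar\epsilon H^2K,\qquad \bar\epsilon H^2K=\epsilon HT+1 .
\]
With Lem.~\ref{lem:est} this proves Eqn.~\eqref{eq:main} on the good event, whose probability is at least $1-\delta$ by Lem.~\ref{lem:good}. \qed

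\section{Lower Bound}

This section proves Thm.~\ref{thm:lower}. Here we set
\[
n=d-1,\qquad \Delta=\sqrt{n/K},\qquad c_1=e^{-13},\qquad \rho=\big(8\log(16q/c_1)\big)^{-1/2}\le1/4 .
\]

\paragraph{The MDP.} For every set of $m$ coordinates of $\R^n$, take a $\frac12$-net of size at most $5^m$ in the unit sphere on those coordinates. Let $X$ be the union of these nets, so that $|X|+1\le(5d)^m$. By considering the $m$ largest coordinates of a vector $u\in\R^n$, we get
\begin{equation}\label{eq:support}
\tfrac12\sqrt{m/n}\,\|u\|\le\max_{x\in X}x^\top u\le\sqrt m\,\|u\|_\infty .
\end{equation}
The actions are $X\cup\{\diamond\}$. The initial states are the vectors $z\in\R^n$ with $\|z\|\le\sqrt m$. Their features are $\phi_1(z,x)=(1,x)$ and $\phi_1(z,\diamond)=(1,z)$, and their reward is zero. An action with feature $(1,x)$ leads to state $\mathsf g$ with probability $\frac12+x^\top\vartheta$, and to state $\mathsf b$ otherwise. These two states are absorbing. For every action they have features $e_1$ and $e_2$ and rewards $1$ and $0$, respectively. The oracle breaks ties by a fixed order in which $\diamond$ comes last.

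Draw $\vartheta$ from $\mathcal N(0,\Delta^2I_n)$ conditioned on $\|\vartheta\|\le2\Delta\sqrt n$. By Markov's inequality, the conditioning event has probability at least $3/4$. Since $K\ge64n^2m$, every feature $(1,x)$ has $|x^\top\vartheta|\le1/4$. Asm.~\ref{as:main} holds with the stated constants, by taking $\psi_1(\mathsf g)=(\frac12,\vartheta)$, $\psi_1(\mathsf b)=(\frac12,-\vartheta)$, $\theta_1^r=0$, and $\psi_t(\mathsf g)=\theta^r_t=e_1$, $\psi_t(\mathsf b)=e_2$ for $t\ge2$.

\paragraph{The initial states.} Let $(1,x_i)$ be the first feature played in episode $i$. Let $o_i=1$ if the next state is $\mathsf g$, and $o_i=-1$ otherwise. Let $\nu_k$ be the distribution with density proportional to the prior density times $\prod_{i<k}(\frac12+o_ix_i^\top\vartheta)$, and let $\bar\vartheta_k$ be its mean. The adversary chooses
\[
s_{1k}=z_k=\frac{\rho}{\Delta}\sqrt{m/n}\,(\vartheta-\bar\vartheta_k).
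\]
This is a valid initial state because $\|z_k\|\le4\rho\sqrt m\le\sqrt m$.

\paragraph{An auxiliary run.} Consider the run in which the oracle maximizes over $X$ alone. Couple it to the true run by using the same $\vartheta$, the same random seed for the algorithm, and the same uniform variables for the transitions. Until the conclusion, all quantities refer to the auxiliary run.

Let $\mathcal H_k$ be generated by the seed and $o_1,\dots,o_{k-1}$. The oracle's answers at initial states do not depend on $z_k$. Hence $x_k$ and all queries at $s_{1k}$ are $\mathcal H_k$-measurable, and $\nu_k$ is the law of $\vartheta$ given $\mathcal H_k$. Its density is $e^{-\|\vartheta\|^2/(2\Delta^2)}$ times a log-concave function, so Lem.~\ref{lem:bl} applies to it.

\begin{lemma}[The added action stays hidden]\label{lem:hidden}
Let $\mathcal E$ be the event that, for every $k$, each query $(u_0,u)\in\R\times\R^n$ at $s_{1k}$ satisfies $u^\top z_k\le\max_{x\in X}u^\top x$. Then $\Pr(\mathcal E^c)\le c_1/16$, and on $\mathcal E$ the two runs coincide.
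\end{lemma}
\begin{proof}
By Eqn.~\eqref{eq:support}, a violating query has $u^\top(\vartheta-\bar\vartheta_k)>\Delta\|u\|/(2\rho)$. Given $\mathcal H_k$, this has probability at most $e^{-1/(8\rho^2)}=c_1/(16q)$ by Lem.~\ref{lem:bl}. There are at most $q$ queries, so the expected number of violations is at most $c_1/16$. If there is none, the two oracles give the same answers, by induction over the queries.
\end{proof}

\begin{lemma}[The posterior stays wide]\label{lem:wide}
For every $k\le K$, $\E\|\vartheta-\bar\vartheta_k\|^2\ge c_1n\Delta^2$.
\end{lemma}
\begin{proof}
For Bernoulli laws, $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, and all transition probabilities at the first step lie in $[\frac14,\frac34]$. By Lem.~\ref{lem:bl},
\[
I(\vartheta;o_i\mid\mathcal H_i)\le\tfrac{16}3\,\E\Var(x_i^\top\vartheta\mid\mathcal H_i)\le\tfrac{16}3\Delta^2 .
\]
The chain rule gives $I(\vartheta;\mathcal H_k)\le16n/3$. The prior density is at most $\frac43(2\pi\Delta^2)^{-n/2}$, and the Gaussian maximizes differential entropy for a given second moment. Therefore
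\[
\frac n2\log(2\pi\Delta^2)-\log\frac43-\frac{16n}3\le h(\vartheta\mid\mathcal H_k)\le h(\vartheta-\bar\vartheta_k)\le\frac n2\log\Big(\frac{2\pi e}n\E\|\vartheta-\bar\vartheta_k\|^2\Big).
\]
Rearrange and use $1+32/3+2\log(4/3)<13$.
\end{proof}

\paragraph{Conclusion.} Since $\E[(\vartheta-\bar\vartheta_k)^\top\vartheta]=\E\|\vartheta-\bar\vartheta_k\|^2$, Lem.~\ref{lem:wide} gives $\E[z_k^\top\vartheta]\ge c_1\rho\Delta\sqrt{mn}$. Also $|z_k^\top\vartheta|\le8\rho\Delta\sqrt{mn}$, so Lem.~\ref{lem:hidden} gives
\[
\E[\mathbf 1_{\mathcal E}\,z_k^\top\vartheta]\ge\tfrac12c_1\rho\Delta\sqrt{mn}.
\]
The prior is centered. By Eqn.~\eqref{eq:support}, Lem.~\ref{lem:bl} and the maximal inequality for sub-Gaussian variables,
\[
\E[\mathbf 1_{\mathcal E}\,x_k^\top\vartheta]\le\sqrt m\,\E\|\vartheta\|_\infty\le\Delta\sqrt{2m\log(2n)}\le\tfrac14c_1\rho\Delta\sqrt{mn},
\]
where the last step uses $d\ge C\log(2d)\log(2q)$.

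In the true run, the expected regret of episode $k$ is the expected suboptimality of its first action. This suboptimality is always nonnegative, and on $\mathcal E$ it is at least $(H-1)(z_k-x_k)^\top\vartheta$. Averaged over the prior, the expected regret is thus at least
\[
\tfrac14c_1\rho\,(H-1)K\Delta\sqrt{mn}=\tfrac14c_1\rho\,(H-1)\,n\sqrt{mK}.
\]
Some value of $\vartheta$ attains at least this average, which proves the theorem. \qed

\section{Computational Complexity}\label{app:cost}

In the linear variant, $Q_{tk}$ and $Q'_{tk}$ are each a maximum of $M$ linear functions of the features. So $2M$ queries at a state give $V_{tk}$, $U_{tk}$, $G_{tk}$ and the action $\pi_{tk}$ there. These values are needed only at the current state and at the stored successor states $s_{t+1,i}$. Everything else uses only the rewards and the features of played actions. The variant therefore fits Def.~\ref{def:oracle} with $q=O(MHK^2)$. Factoring the two design matrices at each step, it uses $\widetilde O(dHK^2+d^3HK)$ further arithmetic operations.

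When the actions are enumerated, the linear variant runs in time $\widetilde O(dAHK^2+d^3HK)$. The capped variant also evaluates two quadratic forms per action and runs in time $\widetilde O(d^2AHK^2+d^3HK)$.

\section{Technical Lemmas}

In the first two lemmas, $\|\phi_i\|\le1$, $w_i\ge1$ and $D_k=\lambda I+\sum_{i<k}\phi_i\phi_i^\top/w_i$.

\begin{lemma}[Projection bound; cf.\ \citealp{zanette20b}]\label{lem:proj}
For real numbers $e_i$, $\|\sum_{i<k}\phi_ie_i/w_i\|_{D_k^{-1}}^2\le\sum_{i<k}e_i^2/w_i$.
\end{lemma}
\begin{proof}
For every $z$, Cauchy--Schwarz gives $\sum_{i<k}z^\top\phi_ie_i/w_i\le\|z\|_{D_k}(\sum_{i<k}e_i^2/w_i)^{1/2}$.
\end{proof}

\begin{lemma}[Sum of features; {\citealp[Lemma 11]{abbasi11}}]\label{lem:pot}
$\sum_{k\le K}\min\{1,\|\phi_k\|^2_{D_k^{-1}}/w_k\}\le2d\log(1+K/\lambda)$. With our parameters this is at most $dL$.
\end{lemma}

\begin{lemma}[Sums of nonnegative variables]\label{lem:chernoff}
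Let $X_1,\dots,X_K\in[0,b]$ be adapted to a filtration, with conditional means $m_k$. With probability at least $1-2e^{-L}$,
\[
\sum_kX_k\le2\sum_km_k+bL\qquad\text{and}\qquad\sum_km_k\le2\sum_kX_k+2bL .
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp(\sum_k(X_k-2m_k)/b)$ and $\exp(\sum_k(m_k/2-X_k)/b)$ have mean at most one. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Strongly log-concave laws]\label{lem:bl}
Let $\vartheta$ have a density proportional to $e^{-\|\vartheta\|^2/(2\Delta^2)}g(\vartheta)$ with $g$ log-concave. For every unit vector $u$, every real $\gamma$ and every $x\ge0$,
\[
\Var(u^\top\vartheta)\le\Delta^2,\qquad \E e^{\gamma u^\top(\vartheta-\E\vartheta)}\le e^{\gamma^2\Delta^2/2},\qquad
\Pr\big(u^\top(\vartheta-\E\vartheta)>x\Delta\big)\le e^{-x^2/2}.
\]
\end{lemma}
\begin{proof}
The variance bound is due to \citet{bl76}. Tilting by $e^{\gamma u^\top\vartheta}$ preserves the form of the density. The second derivative of $\gamma\mapsto\log\E e^{\gamma u^\top\vartheta}$ is the variance under the tilted law, so it is at most $\Delta^2$. This gives the second bound, and the third is Chernoff's inequality.
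\end{proof}

\end{document}
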